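# A Short Proof of the Fixed-Sample Limit Theorem for the Noise-Reduction Estimator of the Largest Eigenvalue

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In high-dimension, low-sample-size (HDLSS) data, accumulated noise inflates the largest sample eigenvalue. The noise-reduction (NR) estimator corrects this. Ishii, Yata and Aoshima (2014) found its limiting behavior at a fixed sample size, when the first population eigenvalue dominates the fluctuations of the noise. We give a short proof of their theorem. We write the estimator as a maximum of linear functions of the Gram matrix, each of which vanishes on the identity. The mean noise then cancels exactly, and the theorem follows from two variances and the triangle inequality. Their nondegeneracy assumption is not needed. The same formula gives a finite-sample error bound under finite fourth moments, and shows that their eigenvalue condition is necessary for their expansion when the data are Gaussian.

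**Keywords:** Dual space, HDLSS, Largest eigenvalue, Noise-reduction methodology, Variational formula.

## 1. Introduction

Many data sets record thousands of variables on only a few subjects. HDLSS asymptotics model this by letting the dimension $p$ grow while the sample size $n$ stays fixed. Hall et al. (2005) and Ahn et al. (2007) described the geometry of such samples, and Jung and Marron (2009) studied their principal components. Yata and Aoshima (2012) introduced the NR estimator of the eigenvalues. Ishii et al. (2014, Theorem 3.1) obtained its expansion for the largest eigenvalue at fixed $n$, which gives a chi-square limit when the first scores are normal. That theorem is our subject.

The original proof applies a geometric representation to the noise, aligns the first sample eigenvector with the first score vector, and expands the largest eigenvalue and the trace separately. Ishii et al. (2016) bounded the noise uniformly over unit vectors through its second moments, again treating the eigenvalue and its correction separately. The closest work is Nakayama (2026, Theorem 5.2), who bounded the NR error deterministically by applying Weyl's inequalities to all $n-1$ eigenvalues and averaging. The probability bounds of that paper assume independent sub-Gaussian scores. However, its deterministic bound can be combined with the moments of Ishii et al. (2016) to give the full theorem. This combination is the simplest route through earlier work that we know.

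We keep the moment calculation and replace the spectral analysis by one formula for the estimator. The resulting proof needs no eigenvector approximation, lower eigenvalue, separate trace estimate or matrix norm.

Let $X=[x_1,\dots,x_n]$, $n\ge3$, have i.i.d. columns in $\mathbb R^p$ with mean $\mu$ and covariance matrix $\Sigma\ne O$. Let $\lambda_1\ge\cdots\ge\lambda_p\ge0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $h_1,\dots,h_p$. Write
$$
x_k-\mu=\sum_{s=1}^p\lambda_s^{1/2}z_{sk}h_s ,
$$
where the score vectors $(z_{1k},\dots,z_{pk})^T$, $k=1,\dots,n$, are i.i.d. with mean zero, identity covariance and finite fourth moments. Scores of the same observation may be dependent, and all distributions may vary with $p$. Put
$$
z_s=(z_{s1},\dots,z_{sn})^T,\qquad 1_n=(1,\dots,1)^T,\qquad P_n=I_n-1_n1_n^T/n,\qquad z_{o1}=P_nz_1 .
$$

Section 2 gives the formula, and Section 3 states the theorem and its chi-square corollary. Section 4 draws further consequences, which the main proof does not use. Proofs are in the Appendix.

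## 2. Representations in a Dual Space

### 2.1 The Gram Matrix

Let $G$ be the $n\times n$ matrix with entries $(x_k-\mu)^T(x_l-\mu)$, so that $G=\sum_s\lambda_sz_sz_s^T$. Define
$$
\kappa=\sum_{s\ge2}\lambda_s,\qquad 
\delta=\sum_{s\ge2}\lambda_s^2,\qquad 
\gamma=\sum_{r,s\ge2}\lambda_r\lambda_sE\{(z_{r1}^2-1)(z_{s1}^2-1)\}.
$$
Then
$$
G=\lambda_1z_1z_1^T+\kappa I_n+W, \tag{2.1}
$$
where $W$ has entries $w_{kk}=\sum_{s\ge2}\lambda_s(z_{sk}^2-1)$ and $w_{kl}=\sum_{s\ge2}\lambda_sz_{sk}z_{sl}$ for $k\ne l$. Distinct observations are independent, so
$$
E(w_{kk}^2)=\gamma,\qquad 
E(w_{kl}^2)=\sum_{r,s\ge2}\lambda_r\lambda_s\{E(z_{r1}z_{s1})\}^2=\delta\quad(k\ne l). \tag{2.2}
$$
These are the moments used by Ishii et al. (2014, 2016).

### 2.2 The NR Estimator

The dual sample covariance matrix is
$$
S_D=\frac{(XP_n)^T(XP_n)}{n-1}=\frac{P_nGP_n}{n-1}.
$$
Its largest eigenvalue $\hat\lambda_1$ is also that of the usual sample covariance matrix. The NR estimator of $\lambda_1$ is
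$$
\tilde\lambda_1=\hat\lambda_1-\frac{\operatorname{tr}(S_D)-\hat\lambda_1}{n-2}.
$$
Let $R_n=\{e\in\mathbb R^n: e^T1_n=0,\ \|e\|=1\}$. For $e\in R_n$, put
$$
B_e=\frac1{n-2}\Big(ee^T-\frac{P_n}{n-1}\Big).
$$
This matrix has trace zero, and its entries are at most $2$ in absolute value.

**Lemma 2.1.** *For every sample of size $n\ge3$,*
$$
\tilde\lambda_1=\max_{e\in R_n}\operatorname{tr}(B_eG). \tag{2.3}
$$

Since $\operatorname{tr}(B_e)=0$, the term $\kappa I_n$ of (2.1) contributes nothing to (2.3), however large $\kappa/\lambda_1$ is.

## 3. Largest Eigenvalue and Its Limiting Distribution

We use the two conditions of Ishii et al. (2014), with their labels:

**(A-iii)** $\quad\delta/\lambda_1^2\to0$ as $p\to\infty$;

**(A-iv)** $\quad\gamma/\lambda_1^2\to0$ as $p\to\infty$.

By (2.2), they say exactly that each entry of $W/\lambda_1$ tends to zero in mean square.

**Theorem 3.1.** *Fix $n\ge3$ and assume (A-iii) and (A-iv). Then, as $p\to\infty$,*
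$$
\frac{\tilde\lambda_1}{\lambda_1}=\frac{\|z_{o1}\|^2}{n-1}+o_p(1). \tag{3.1}
$$
*The remainder also tends to zero in $L^1$.*

**Corollary 3.1.** *If, in addition, $z_{11},\dots,z_{1n}$ are i.i.d. $N(0,1)$, then $(n-1)\tilde\lambda_1/\lambda_1$ converges in distribution to $\chi^2_{n-1}$.*

**Remark 3.1.** Ishii et al. (2014) also assume uniformly bounded fourth moments and $P(\lim_{p\to\infty}\|z_{o1}\|\ne0)=1$. Neither is required here. The second assumption excludes, for example, first scores equal to $\pm1$, for which $P(z_{o1}=0)=2^{1-n}$.

**Remark 3.2.** The whole proof of Theorem 3.1 consists of Section 2 and the first two proofs in the Appendix. The route through Nakayama (2026) also cancels $\kappa$ and avoids nondegeneracy. It bounds the noise in operator norm, finds the spectrum of a comparison matrix, compares every eigenvalue by Weyl's inequalities, and averages the lower ones. Weyl's inequalities in turn rest on the Courant–Fischer theorem.

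Formula (2.3) replaces these steps by a single use of $|\max f-\max g|\le\max|f-g|$. This inequality is the familiar way to compare two largest eigenvalues. Our observation is that it applies to the corrected estimator as a whole. The simplification lies entirely in this deterministic part of the proof.

## 4. Accuracy of the Approximation

Write
$$
\Delta=\tilde\lambda_1-\lambda_1\frac{\|z_{o1}\|^2}{n-1}.
$$
A maximum can be bounded below by evaluating it at one point, so (2.3) gives lower bounds for the error as well as upper bounds.

**Theorem 4.1.** *For every $p$ and every $n\ge3$,*
$$
E(\Delta^2)\le\frac{n}{n-2}\Big(\delta+\frac{\gamma}{n-1}\Big). \tag{4.1}
$$
*If the data are Gaussian, then also*
$$
P\Big(\Delta\ge\frac{\sqrt\delta}{16n}\Big)\ge\frac1{256}. \tag{4.2}
$$

**Corollary 4.1.** *For Gaussian data and fixed $n\ge3$, (3.1) holds if and only if (A-iii) holds.*

The Cauchy–Schwarz step behind (4.1) is a form of the trace bound of Wolkowicz and Styan (1980). Ishii et al. (2016) used a similar step for quadratic forms.

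When $n$ grows, splitting $e$ along $z_{o1}$ and its orthogonal complement, a standard device in perturbation theory, gives a smaller remainder.

**Theorem 4.2.** *Assume (A-iii), (A-iv) and $E(z_{s1}^4)\le K$ for all $s$ and $p$, where $K$ is a constant. If $n=n(p)\to\infty$ as $p\to\infty$, then $\Delta/\lambda_1=o_p(n^{-1/2})$.*

**Remark 4.1.** In Theorem 4.2, suppose further that $M_1=\operatorname{Var}(z_{11}^2)$ is bounded away from zero and that $z_{11}^4$ is uniformly integrable over $p$. Since $\|z_{o1}\|^2/(n-1)=n^{-1}\sum_kz_{1k}^2+O_p(n^{-1})$, Lindeberg's theorem shows that $\sqrt{(n-1)/M_1}\,(\tilde\lambda_1/\lambda_1-1)$ converges in distribution to $N(0,1)$. This limit is due to Yata and Aoshima (2013). Ishii et al. (2014) quote it without uniform integrability. We add that assumption because the law of $z_{11}$ may vary with $p$, and it is automatic when the law does not vary.

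## Appendix

**Proof of Lemma 2.1.** The matrix $S_D$ is positive semidefinite and $S_D1_n=0$, so its Rayleigh quotient attains its maximum on $R_n$. As $P_ne=e$ there, $(n-1)\hat\lambda_1=\max_{e\in R_n}e^TGe$. Hence
$$
(n-2)\tilde\lambda_1=(n-1)\hat\lambda_1-\operatorname{tr}(S_D)
=\max_{e\in R_n}\Big\{e^TGe-\frac{\operatorname{tr}(P_nG)}{n-1}\Big\},
$$
which is (2.3). $\square$

**Proof of Theorem 3.1.** By (2.1), (2.3) and $\operatorname{tr}(B_e)=0$,
$$
\tilde\lambda_1=\max_{e\in R_n}\Big[\frac{\lambda_1}{n-2}\Big\{(e^Tz_{o1})^2-\frac{\|z_{o1}\|^2}{n-1}\Big\}+\operatorname{tr}(B_eW)\Big]. \tag{A.1}
$$
Since $z_{o1}\perp1_n$, the maximum of $(e^Tz_{o1})^2$ on $R_n$ is $\|z_{o1}\|^2$, including when $z_{o1}=0$. The first term in the square brackets therefore has maximum $\lambda_1\|z_{o1}\|^2/(n-1)$, and
$$
\Big|\tilde\lambda_1-\lambda_1\frac{\|z_{o1}\|^2}{n-1}\Big|
\le\max_{e\in R_n}|\operatorname{tr}(B_eW)|\le2\sum_{k,l}|w_{kl}|. \tag{A.2}
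$$
By (2.2), the right side has mean at most $2n\sqrt\gamma+2n(n-1)\sqrt\delta$. This is $o(\lambda_1)$ under (A-iii) and (A-iv). $\square$

**Proof of Corollary 3.1.** As $P_n$ is an orthogonal projection of rank $n-1$, the variable $\|P_nz_1\|^2$ has the $\chi^2_{n-1}$ distribution for every $p$. Apply Slutsky's theorem to (3.1). $\square$

In the remaining proofs, $\|\cdot\|_F$ is the Frobenius norm. We put $u=z_{o1}/\|z_{o1}\|$, taking $u$ to be a fixed element of $R_n$ when $z_{o1}=0$.

**Proof of Theorem 4.1.** Expanding the square and using (2.2), respectively, we have
$$
\|B_e\|_F^2=\frac1{(n-1)(n-2)},\qquad E\|W\|_F^2=n\gamma+n(n-1)\delta. \tag{A.3}
$$
The first inequality in (A.2) and $|\operatorname{tr}(B_eW)|\le\|B_e\|_F\|W\|_F$ give (4.1).

Now let the data be Gaussian. If $\delta=0$, then $W=O$ and $\Delta=0$, so (4.2) holds. Suppose $\delta>0$. Taking $e=u$ in (A.1) gives
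$$
\Delta\ge T:=\operatorname{tr}(B_uW)=\sum_{s\ge2}\lambda_sz_s^TB_uz_s .
$$
Condition on $z_1$, which is independent of $W$, and diagonalize $B_u$. Then $T$ has the law of $\sum_ic_i(\xi_i^2-1)$. Here the $\xi_i$ are i.i.d. $N(0,1)$, and the $c_i$ are the products of the $\lambda_s$, $s\ge2$, with the eigenvalues of $B_u$; these products sum to zero. Thus, conditionally, $E(T)=0$ and
$$
\sigma^2:=E(T^2)=2\sum_ic_i^2=\frac{2\delta}{(n-1)(n-2)},\qquad 
E(T^4)=3\sigma^4+48\sum_ic_i^4\le15\sigma^4 .
$$
Hölder's inequality gives $E|T|\ge\sigma^3/\{E(T^4)\}^{1/2}\ge\sigma/4$. By the Cauchy–Schwarz inequality,
$$
\frac\sigma8\le\frac{E|T|}2=E\max(T,0)\le\frac\sigma{16}+\sigma\,P\Big(T\ge\frac\sigma{16}\Big)^{1/2}.
$$
Hence $P(T\ge\sigma/16)\ge1/256$. Since $\sigma\ge\sqrt\delta/n$, averaging over $z_1$ proves (4.2). $\square$

**Proof of Corollary 4.1.** For Gaussian data $\gamma=2\delta$, so (A-iii) implies (A-iv) and hence (3.1). If (A-iii) fails, then $\sqrt\delta/\lambda_1$ is bounded away from zero along a subsequence, and (4.2) rules out $\Delta/\lambda_1=o_p(1)$. $\square$

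**Proof of Theorem 4.2.** Put $a=\lambda_1\|z_{o1}\|^2$ and $L=\max_{e\in R_n}\{a(e^Tu)^2+e^TWe\}$. Then (A.1) becomes
$$
(n-2)\Delta=L-a-\frac{\operatorname{tr}(P_nW)}{n-1}.
$$
By (A.3), $\|W\|_F=o_p(n\lambda_1)$. By Chebyshev's inequality, $\|z_{o1}\|^2/n\to1$ in probability. Thus $a>\|W\|_F$ with probability tending to one.

On that event, write $e\in R_n$ as $cu+v$ with $v\perp u$, so that $c^2+\|v\|^2=1$. Then
$$
a(e^Tu)^2+e^TWe=ac^2+v^TWv+c(e+v)^TWu\le a+2\|Wu\|.
$$
The choice $e=u$ gives $L\ge a-\|Wu\|$. Since $\|P_n\|_F=\sqrt{n-1}$, it follows that
$$
(n-2)|\Delta|\le\frac{2\|Wz_{o1}\|}{\|z_{o1}\|}+\frac{\|W\|_F}{\sqrt{n-1}}.
$$
It remains to show that $\|Wz_{o1}\|=o_p(n\lambda_1)$.

Let $D$ be the diagonal part of $W$ and $\bar z_1=n^{-1}\sum_kz_{1k}$. We have
$$
\|Wz_{o1}\|\le\|(W-D)z_1\|+\|D\|_F\|z_1\|+\sqrt n\,|\bar z_1|\,\|W\|_F .
$$
The last two terms are $o_p(n\lambda_1)$, because $E\|D\|_F^2=n\gamma$, $E\|z_1\|^2=n$ and $E(n\bar z_1^2)=1$.

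The $k$th coordinate of $(W-D)z_1$ is $\sum_{l\ne k}w_{kl}z_{1l}$. Given the $k$th observation, its summands are independent. They are also centered, since $E(z_{sl}z_{1l})=0$ for $s\ge2$. Moreover,
$$
E(w_{kl}^2z_{1l}^2)=\sum_{s\ge2}\lambda_s^2E(z_{sl}^2z_{1l}^2)\le K\delta\qquad(k\ne l).
$$
Therefore $E\|(W-D)z_1\|^2\le n^2K\delta=o(n^2\lambda_1^2)$, and Markov's inequality finishes the proof. $\square$
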